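# Competitive analysis of subadditive objectives in streams with expiring items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms that store a limited number of items from a stream in which every item announces its expiration time on arrival. Following Becchetti and Koutsoupias, who studied the maximum, we sum the value of the stored items over time and compare with an adversary that knows the stream but has only $h$ memory slots. We show that, in this framework, expiration costs arbitrarily little in the approximation ratio of any monotone subadditive objective. If lifetimes lie in $[1,T]$, an $\alpha$-approximation with $s$ slots for insertion-only streams yields an $\alpha(1+\epsilon)$-competitive algorithm with $O(\frac{sh}{\epsilon}\log 2T)$ slots. For $s,h\ge2$ and $\epsilon\le1/8$, we give an objective for which this bound is optimal in all four parameters, even with randomization. For unweighted matching and interval selection, $O(\frac h\epsilon\log 2T)$ slots suffice when an optimal solution fits in $h$ slots. For monotone submodular objectives no bound on lifetimes or values is needed: if at most $n$ items are live at once, a randomized algorithm with $O(\sqrt{hn/\epsilon})$ slots is $(1+\epsilon)$-competitive. Finally, for aggregate max with individual expiration times, $k$ slots, values in $[1,M]$ and $h\le n$, the optimal randomized ratio is $\Theta(1+\min\{\sqrt{hn},\log 2M,\log 2T\}/k)$.

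## 1 Introduction

In many data streams an item is useful only for a limited time. In the sliding window model all items have the same lifetime [11], and in the expiration model each item has its own [6]. Both models can be harder than the insertion-only model, in which nothing expires. For example, a largest set of disjoint unit intervals can be approximated within $3/2$ in an insertion-only stream [13], while any ratio below $2$ on a sliding window needs space linear in the window [1].

Consider a platform that receives offers, each valid until a stated time, and that can keep only a few of them open. At every moment it earns the value of the best combination of its open offers. It cares about its total earnings, and a natural yardstick is what it could have earned with limited storage and perfect foresight. Does expiration still force a worse ratio under this yardstick?

Becchetti and Koutsoupias [4] introduced this way of evaluating streaming algorithms. They count memory in slots of one item each, sum the objective over time, and compare with an offline algorithm of limited memory. For the maximum over a sliding window they proved a competitive ratio of $1+\Theta(1/k)$ with $k$ slots, whether or not the adversary's memory is limited. They suggested that limiting it might be useful for other problems, and asked which other statistics can be treated. For individual expiration times they showed that no deterministic algorithm has a bounded ratio.

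We answer their question for all monotone subadditive objectives and for individual expiration times. The class includes the best value of a nonnegative additive or monotone submodular function under any downward-closed constraint.

**Our contributions.** Let the adversary have $h$ slots, and let lifetimes lie in $[1,T]$, so that $T=1$ is a sliding window. Our main result is that *every insertion-only ratio for a monotone subadditive objective can be attained, up to a factor $1+\epsilon$, as a competitive ratio*. The reduction is a black box and multiplies the memory by $O(\frac h\epsilon\log 2T)$ (Theorem 2). This factor depends neither on the number of live items nor on their values.

No general reduction does better. For $s,h\ge2$ and $\epsilon\le1/8$, some objective that is solved exactly with $s$ slots in the insertion-only model needs $\Omega(\frac{sh}\epsilon\log 2T)$ slots for ratio $1+\epsilon$ (Theorem 1). In particular, averaging over time is not enough by itself: the limit on the adversary's memory is essential.

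For unweighted problems whose deterministic insertion-only algorithm uses memory proportional to the optimum, the product $sh$ is replaced by a sum (Theorem 3). The following list collects some consequences. Its first three rows assume that an optimal solution always fits in $h$ slots.

| Problem | Published bound for every window | Competitive ratio here | Slots |
|---|---|---|---|
| Unweighted matching | $3+\epsilon$ [10] | $2+\epsilon$ | $O(\frac h\epsilon\log 2T)$ |
| Interval selection | at least $5/2$ [1] | $2+\epsilon$ | $O(\frac h\epsilon\log 2T)$ |
| Unit interval selection | at least $2$ [1] | $3/2+\epsilon$ | $O(\frac h\epsilon\log 2T)$ |
| Monotone submodular, best $r$ items | $3+\epsilon$ [14] | $2+\epsilon$ | $O(\frac{rh}{\epsilon^2}\log 2T)$ |
| Metric diameter (fixed window, one point per step) | at least $3$ [9] | $2+\epsilon$ | $O(h/\epsilon)$ |

The second column concerns small-space algorithms that approximate the true optimum at all times. That guarantee is stronger than ours, and we do not improve those bounds in their own setting. We show that the loss relative to insertion-only streams disappears in the competitive setting.

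Our second result removes the assumption on lifetimes for monotone submodular objectives. If at most $n$ items are live at once, a randomized algorithm with $O(\sqrt{hn/\epsilon})$ slots is $(1+\epsilon)$-competitive (Theorem 5). We then determine the randomized ratio of aggregate max with individual expiration times. With $k$ slots, values in $[1,M]$ and $h\le n$, it is
$$\Theta\left(1+\frac{\min\{\sqrt{hn},\ \log 2M,\ \log 2T\}}{k}\right)$$
(Theorem 6). For unrestricted values and lifetimes and $k\le n$, this is $\Theta(\sqrt{n/k})$ against equal memory and $\Theta(n/k)$ against unlimited memory. Throughout, the adversary is oblivious, only stored items count as memory, and gains are counted until the last item expires.

**Related work.** Giannakopoulos and Koutsoupias [15] applied competitive analysis to frequent items.

Smooth histograms [7] reduce sliding windows to insertion-only streams for smooth functions. Krauthgamer and Reitblat [17] extend them to subadditive functions, losing a factor of at least two. Blank et al. [6] remark that this framework does not seem to apply to general expiration times. Peng and Rubinstein [19] reduce dynamic problems with a known deletion order to incremental ones, but their concern is update time rather than memory.

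Our reduction has familiar ingredients: several runs of one algorithm [7], a window with an imprecise boundary [4, 5], and merging along dyadic intervals [20]. What is new is that an adversary with limited memory gains almost nothing from the imprecision, and that the resulting bound is tight.

Giving the online algorithm more memory than the adversary goes back to Sleator and Tarjan [21]. Theorem 5 combines Young's GreedyDual [22] with the idea of measuring items against a random sample, as in [18]. A square root of the load also appears in online set packing [12]. For randomized preemptive scheduling, Azar and Gilon [3], improving on Canetti and Irani [8], proved a tight lower bound logarithmic in the range of values or durations. The logarithmic terms of Theorem 6 are the counterpart of their result. Our addition is the joint dependence on $n$, $h$ and $k$.

**Table 1.** Notation

| Symbol | Meaning |
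|---|---|
| $a_i,\ e_i$ | Arrival and expiration time of item $i$ |
| $T,\ n$ | Bounds on the lifetime and on the number of live items |
| $k,\ h$ | Slots of the online algorithm and of the adversary |
| $S_t,\ O_t$ | Their memory contents at time $t$ |
| $s,\ \alpha$ | Slots and ratio of an insertion-only algorithm |

## 2 Model and notation

**Streams with expiring items.** A stream is a finite sequence of items with arrival times $a_1\le a_2\le\cdots$. Items with equal arrival times are presented one at a time. Item $i$ reveals $e_i$ on arrival and is *live* during $[a_i,e_i)$. Where $T$ appears, time is scaled so that all lifetimes $e_i-a_i$ lie in $[1,T]$. Expirations at time $t$ are processed before arrivals at time $t$. Logarithms are binary, and $0<\epsilon\le1$.

Streams with one item per step are a special case. Our lower bounds use simultaneous arrivals at rational times only for convenience. Delaying both the arrival and the expiration of item $i$ by $i\eta$, and letting $\eta\to0$, gives the same bounds for discrete time with at most one arrival per step.

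**Memory space.** An algorithm with $k$ slots holds at most $k$ live items. An item can enter the memory only when it arrives, and it can be evicted at any time. The sets $S_t$ and $O_t$ are taken after all events at time $t$.

Only slots are charged, and our lower bounds allow arbitrary additional information. Our algorithms need only the states of their subroutines and a constant number of numbers per slot, with one exception noted after Theorem 6.

**Objective functions.** An objective is a monotone function $f$ on finite sets of items, with $f(\emptyset)=0$. It is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$. It is *submodular* if $f(i\mid X)=f(X\cup\{i\})-f(X)$ does not increase as $X$ grows. The *gain* of an algorithm is $\int f(S_t)\,dt$, taken over all time. For *aggregate max*, $f(X)$ is the largest value of an item in $X$.

**Competitive analysis.** Let $\mathrm{OPT}_h$ be the largest gain of an offline algorithm with $h$ slots. An online algorithm is *$\rho$-competitive against $h$ slots* if $\mathrm{OPT}_h\le\rho\,\mathbb E[\text{gain}]$ on every stream. Our lower bounds also hold if an additive constant is allowed.

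An *insertion-only algorithm* $A$ with $s$ slots and ratio $\alpha$ receives items without times. After any sequence $X$, it holds a set $A(X)$ of at most $s$ of them, with $\mathbb E f(A(X))\ge f(X)/\alpha$. We need this only for sequences of simultaneously live items.

A $\rho$-competitive algorithm against $h$ slots gives an insertion-only algorithm that is within $\rho$ of the best $h$ items: assign the same arrival and expiration time to all items. So when solutions fit in $h$ slots, the insertion-only ratio is the best one can hope for.

## 3 Competitive analysis of subadditive objectives

We first show how much memory is needed to preserve the insertion-only ratio. We then give an algorithm, partition-copy, that meets this bound.

### 3.1 Randomized lower bound

**Theorem 1.** *Let $s,h\ge2$, $T\ge1$ and $\epsilon\le1/8$. There is a monotone subadditive objective with an exact deterministic insertion-only algorithm with $s$ slots, such that every randomized algorithm that is $(1+\epsilon)$-competitive against $h$ slots, for lifetimes in $[1,T]$, needs $\Omega(\frac{sh}\epsilon\log 2T)$ slots.*

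*Proof.* There are $m=\lfloor s/2\rfloor$ markets. An item is a *bid* or an *ask* in one market and has a price. A bid and an ask *match* if they are in the same market and the bid's price is at least the ask's. A *blank* is an ask of infinite price. A nonempty set has value $2$ if it contains a matching pair, and value $1$ otherwise. This objective is monotone and subadditive. Keeping the highest bid and the lowest ask of every market solves it exactly.

We use Yao's principle. Put
$$L=\lfloor\log(T+1)\rfloor,\qquad q=\left\lfloor\frac{h-1}{8\epsilon}\right\rfloor,\qquad \theta=\frac{h-1}q\in[8\epsilon,1].$$
The stream consists of many independent rounds. We describe one round, measuring time from its start.

For $j=0,\dots,L-1$, divide $[2^j,2^{j+1})$ into $q$ equal *periods* of level $j$. Give the $qL$ periods prices that decrease strictly with time and exceed all finite prices of earlier rounds. For each period and each market there is a bid with the price of the period. If the period ends at time $x$, this bid arrives at time $\min\{x-1,1\}$ and expires at time $x$.

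Draw $J\in\{0,\dots,L-1\}$ with $\Pr[J=j]=2^{-j}/Z$, where $Z$ is the normalizing constant. Choose $h-1$ periods of level $J$ uniformly at random and call them *active*. At the start of each active period, after any simultaneous bids, an ask arrives in a uniformly random market. It has the price of the period and lifetime $\max\{1,2^J/q\}$. In addition, a blank of lifetime $1$ arrives at every multiple of $1/q$. The round ends at time $2^{J+1}+1$.

All lifetimes lie in $[1,2^L-1]\subseteq[1,T]$, and every ask other than a blank expires within its round. When such an ask arrives, all bids of higher price have expired. It can therefore be matched only by the bid of its own period and market, and only during that period.

Let $B$ be the expected length of a round and $C$ the expected total length of its active periods. Since $\mathbb E\,2^J=L/Z$, we have $C=\theta L/Z$ and $2L/Z\le B\le3L/Z$. Hence $8\epsilon/3\le C/B\le1/2$.

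The adversary stores the $h-1$ bids that will be matched. Its last slot holds the ask during an active period and the newest blank otherwise. Its expected gain per round is $B+C$.

Now fix a deterministic algorithm with $k$ slots. After the last bid of a round arrives, it holds at most $k$ bids of the round. They are chosen independently of $J$, of the active periods and of the markets of the asks. The expected time during which a given bid of level $j$ has a live matching ask is
$$\frac{2^{-j}}Z\cdot\theta\cdot\frac1m\cdot\frac{2^j}q=\frac C{mqL}.$$
The expected online gain per round is thus at most $B+kC/(mqL)$. The gain after the last round is at most $2T$, which is negligible as the number of rounds grows. If $k\le mqL/2$, the ratio is at least
$$\frac{B+C}{B+C/2}\ge1+\frac{2C}{5B}>1+\epsilon .$$
So $k>mqL/2$. Finally, $m\ge s/3$, $q\ge h/(32\epsilon)$ and $L\ge\frac13\log 2T$. ∎

### 3.2 Deterministic upper bound

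Partition-copy takes an insertion-only algorithm $A$ with $s$ slots and a parameter $K\ge4s$. It uses no randomness of its own. It maintains a set $\mathcal D$ of future times, called *deadlines*, and a copy $A_D$ of $A$ for each $D\in\mathcal D$. Its memory is the union of the memories of the copies.

Each copy has a *size* $\sigma(D)$. With *fixed sizes*, $\sigma(D)=s$. With *actual sizes*, $\sigma(D)$ is the number of items that $A_D$ holds. We use actual sizes only when $A$ is deterministic and this number is positive.

A dyadic interval has the form $[x2^z,(x+1)2^z)$ with $x,z\in\mathbb Z$. At time $t$, the *cell* $I(D)$ is the longest dyadic interval that contains $D$ and has length at most
$$\frac{\sigma(D)}K\max\{D-t,1\}.$$

```
PartitionCopy(A, K)
when item i arrives:
  1. if e_i is not a deadline, make it one; its copy is a clone of
     the copy of the next larger deadline (a new run if there is none)
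  2. feed i to every copy whose deadline is at most e_i
  3. while some cell contains two or more deadlines:
       delete all deadlines in it but the smallest, with their copies
when time reaches a deadline: delete it, with its copy
```
**Fig. 1.** The partition-copy algorithm.

For the analysis we also give each item a deadline, initially $e_i$. If step 3 deletes it, it is replaced by the surviving deadline of the cell. This never reverses the order of two items' deadlines.

Let $d_i$ be the final deadline of $i$. The item is *fresh* during $[a_i,d_i)$ and *stale* during $[d_i,e_i)$. Let $F_t$ be the set of items that are fresh at time $t$, and put $\delta=2s/K\le1/2$.

**Lemma 1.** *For lifetimes in $[1,T]$ and any monotone objective:*

*(a) Partition-copy uses at most $4K(2+\ln 2T)$ slots.*

*(b) At every time, $\mathbb E f(S_t)\ge f(F_t)/\alpha$.*

*(c) If $d_i<e_i$, then at some time $\tau\in[a_i,d_i)$ there was a copy, of size $\sigma$ and with input $X$, such that all of $X$ is fresh throughout $[\tau,d_i)$ and*
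$$e_i-d_i\le\frac{2\sigma}K\max\{d_i-\tau,1\}.$$
*In particular, $e_i-d_i\le\delta(e_i-a_i)$ for every item.*

*Proof.* (a) Memory grows only at arrivals, so consider the end of step 3 at time $t$. Each cell contains exactly one deadline. Intersecting dyadic intervals are nested, so the cells are disjoint.

Let $\lambda=\max\{D-t,1\}\le T$. Then $\sigma(D)\lambda/(2K)<|I(D)|\le\lambda/4$. Hence $I(D)\subseteq[t-1,t+2T]$, and $\max\{x-t,1\}\le2\lambda$ for $x\in I(D)$. It follows that
$$\sum_D\sigma(D)\le4K\sum_D\int_{I(D)}\frac{dx}{\max\{x-t,1\}}\le4K(2+\ln 2T).$$

(b) We claim that $A_D$ has been fed, in order of arrival, exactly the items whose current deadline is at least $D$. The clone in step 1 has the right input, because no earlier item has a deadline in $[e_i,D')$, where $D'$ is the next larger deadline or $\infty$. Step 2 adds the new item where required. Step 3 does not change, for any surviving $D$, which items have a deadline of at least $D$. This proves the claim.

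So all stored items are live, and the copy with the smallest deadline has been fed exactly $F_t$. With fixed sizes, this input does not depend on the random choices of $A$. With actual sizes, $A$ is deterministic. In both cases the guarantee of $A$ applies.

(c) Consider the cells that lowered the deadline of $i$ in step 3. Each contains that deadline both before and after the change, so consecutive cells intersect. As they are dyadic, a longest one contains all the others, and hence contains $d_i$ and $e_i$.

Let it be $I(D)$, used at time $\tau$, and let $X$ and $\sigma$ be the input and size of $A_D$ at that moment. After this step, every item of $X$ has a deadline at least as large as that of $i$. This remains true, so $X$ is fresh throughout $[\tau,d_i)$.

With $\lambda=\max\{D-\tau,1\}$, we have $e_i-d_i\le|I(D)|\le\sigma\lambda/K$. Also $D-\tau\le d_i-\tau+\lambda/4$, so $\lambda\le2\max\{d_i-\tau,1\}$. The last claim follows from $\sigma\le s$ and $\max\{d_i-\tau,1\}\le e_i-a_i$. ∎

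The fresh items may be worth much less than the live items, and this may happen at all times. However, an adversary can use a stale item only after carrying it through almost its whole life. It therefore holds stale items rarely.

**Theorem 2.** *Let $f$ be monotone and subadditive, with an insertion-only algorithm that has $s$ slots and ratio $\alpha$. For lifetimes in $[1,T]$, partition-copy is $\alpha(1+\epsilon)$-competitive against $h$ slots, using $O(\frac{sh}\epsilon\log 2T)$ slots.*

*Proof.* Use fixed sizes and $K=4sh/\epsilon$, so that $\delta h=\epsilon/2$. Suppose that the adversary holds item $i$ during $[a_i,b_i)$. By Lemma 1(c),
$$d_i-a_i\ge(1-\delta)(e_i-a_i)\ge(1-\delta)(b_i-a_i).\tag{1}$$
So $i$ is stale for at most a $\delta$ fraction of the time during which it is held. For any weights $w_i\ge0$, this gives
$$\int\sum_{i\in O_t\setminus F_t}w_i\,dt\le\delta\int\sum_{i\in O_t}w_i\,dt.\tag{2}$$
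Take $w_i=f(\{i\})$. Monotonicity gives $\sum_{i\in O_t}w_i\le hf(O_t)$. Together with subadditivity, it also gives $f(O_t)\le f(F_t)+\sum_{i\in O_t\setminus F_t}w_i$. Therefore
$$\mathrm{OPT}_h\le\int f(F_t)\,dt+\frac\epsilon2\,\mathrm{OPT}_h .$$
Since $1/(1-\epsilon/2)\le1+\epsilon$, parts (a) and (b) of Lemma 1 finish the proof. ∎

For example, the best $r$ items under a monotone submodular function can be approximated within $2+\epsilon$ in an insertion-only stream with $O(r/\epsilon)$ slots [16]. This gives the fourth row of the list in the introduction.

### 3.3 Memory linear in that of the adversary

For graph problems, $s$ and $h$ may both be as large as the number of vertices, and their product is too much. Actual sizes avoid this, because small copies receive closely spaced deadlines and large copies widely spaced ones.

**Theorem 3.** *Let $f$ be monotone and subadditive, with $f(\{i\})=1$ for every item. Suppose that a deterministic insertion-only algorithm with $s$ slots and ratio $\alpha$ holds at most $c\,f(X)$ items on every input $X$. For lifetimes in $[1,T]$, partition-copy is $\alpha(1+\epsilon)$-competitive against $h$ slots, using $O((s+\frac{ch}\epsilon)\log 2T)$ slots.*

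*Proof.* Use actual sizes and $K=\max\{4s,12ch/\epsilon\}$. Sizes are positive, since after step 2 every copy has an input of positive value. Write $\phi(t)=f(F_t)$. Let $U$ be the set of items that the adversary holds at some time when they are stale. By subadditivity,
$$\mathrm{OPT}_h\le\int\phi(t)\,dt+\sum_{i\in U}(e_i-d_i).$$

Fix $i\in U$, and take $\tau$ and $X$ from Lemma 1(c). We claim that
$$f(X)\max\{d_i-\tau,1\}\le2\int_{a_i-1/2}^{d_i+1/2}\phi(t)\,dt.\tag{3}$$
If $d_i-\tau\ge1$, this holds because $\phi\ge f(X)$ on $[\tau,d_i)$. Otherwise, note that each item of $X$ is fresh on an interval of length at least $1/2$ that contains $\tau$. For every $x\in(\tau-1/2,\tau]$, it is therefore fresh at $x$ or at $x+1/2$. So $f(X)\le\phi(x)+\phi(x+1/2)$, and integrating over $x$ gives (3).

Since $\sigma\le cf(X)$, we obtain
$$e_i-d_i\le\frac{4c}K\int_{a_i-1/2}^{d_i+1/2}\phi(t)\,dt .$$
The adversary holds $i$ throughout $[a_i,d_i]$, an interval of length at least $1/2$. So if $t\in[a_i-1/2,d_i+1/2]$, it holds $i$ at one of the times $t-1/2$, $t$ and $t+1/2$. Each $t$ thus lies in at most $3h$ of these ranges. Hence $\mathrm{OPT}_h\le(1+12ch/K)\int\phi$, and Lemma 1 finishes the proof. ∎

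The greedy matching algorithm has $\alpha=2$ and $c=1$. Its ratio is optimal for single-pass semi-streaming algorithms [2]. For interval selection, Emek, Halldórsson and Rosén [13] give deterministic algorithms with memory linear in the solution size, with $\alpha=2$ in general and $\alpha=3/2$ for unit intervals. If the optimum never exceeds $h$, we may take $s\le ch$. This gives the first three rows of the list.

## 4 Generalizations and other variants

We now turn to submodular objectives, to the original aggregate max problem, and to some objectives that are not subadditive.

### 4.1 Submodular objectives

For submodular functions, the factor $h$ in Theorem 2 is not needed.

**Theorem 4.** *Let $g$ be a monotone submodular objective, let $\mathcal I$ be a downward-closed family, and let $f(S)=\max\{g(X):X\subseteq S,\ X\in\mathcal I\}$. Suppose that $f$ has an insertion-only algorithm with $s$ slots and ratio $\alpha$. For lifetimes in $[1,T]$, partition-copy with $O(\frac s\epsilon\log 2T)$ slots is $\alpha(1+\epsilon)$-competitive against every adversary whose memory always belongs to $\mathcal I$. In particular, if there is no constraint, this holds against unlimited memory.*

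*Proof.* Use fixed sizes and $K=4s/\epsilon$, so that $\delta=\epsilon/2$. Order the adversary's items by nonincreasing eviction time $b_i$. For $t\in[a_i,b_i)$, let $P_i(t)$ be the set of items of $O_t$ that precede $i$, and let $\mu_i(t)=g(i\mid P_i(t))$.

No predecessor leaves before $i$. So $P_i(t)$ only grows, and $\mu_i$ is nonincreasing. By (1), the part of $[a_i,b_i)$ in which $i$ is fresh carries at least a $1-\delta$ fraction of $\int\mu_i$. Moreover,
$$f(O_t)=\sum_{i\in O_t}\mu_i(t),\qquad f(F_t)\ge g(O_t\cap F_t)\ge\sum_{i\in O_t\cap F_t}\mu_i(t),$$
where the last inequality is by submodularity. Hence $\int f(F_t)\,dt\ge(1-\delta)\int f(O_t)\,dt$, and Lemma 1 applies. ∎

For the sum of the $r$ largest values, a problem proposed in [4], this gives ratio $1+\epsilon$ with $O(\frac r\epsilon\log 2T)$ slots.

The next algorithm, *sample-and-cache*, needs no bound on lifetimes and no insertion-only subroutine. It has a *sample* and a *cache* of $m$ slots each, and removes expired items from both. Let $p=m/(6n)$. An arriving item $i$ is treated as follows.

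1. If the sample is full, $i$ is *blocked* and discarded, and we put $w_i=0$.
2. Otherwise, let $R^i_t$ be the set of items sampled before $i$ that are live at time $t$. Compute
$$w_i=\int_{a_i}^{e_i}f(i\mid R^i_t)\,dt .$$
3. With probability $p$, put $i$ in the sample, where it stays until it expires.
4. Otherwise, put $i$ in the cache with credit $w_i$. If the cache now has $m+1$ items, subtract the smallest credit from all of them and evict one item of credit zero.

Step 4 is the GreedyDual rule [22].

**Theorem 5.** *Let $f$ be monotone and submodular, let at most $n$ items be live at any time, and let $1\le m\le n$. For arbitrary lifetimes, sample-and-cache uses $2m$ slots and is $(1+7hn/m^2)$-competitive against $h$ slots, for every $h$.*

*Proof.* Fix an optimal adversary. Let $G$ be the online gain and $W=\sum_iw_i$. We show that the sample gains much when $W$ is large, and that the cache loses little when $W$ is small.

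Let $R_t$ be the sample at time $t$. Expanding $f(R_t)$ in order of arrival shows that $\int f(R_t)\,dt$ is the total weight of the sampled items. Since $w_i$ is determined before the coin of $i$ is tossed,
$$\mathbb E\,G\ge p\,\mathbb E\,W.\tag{4}$$

Let $y_j$ be the amount subtracted from each credit when item $j$ arrives, or zero if there is no eviction. Credits stay nonnegative, so $(m+1)\sum_jy_j\le W$.

Let $U$ be the set of items that the adversary still holds after the cache has evicted them. For $i\in U$, the weight $w_i$ is the sum of the $y_j$ from the arrival of $i$ up to its eviction. The adversary holds $i$ just after each of these arrivals. So each $y_j$ is counted for at most $h$ items, and
$$\sum_{i\in U}w_i\le\frac{hW}{m+1}.\tag{5}$$

Let $O'_t$ be the set of items of $O_t$ that were not blocked. Then $O'_t\setminus S_t\subseteq U$. As $R^i_t\subseteq S_t$, monotonicity and submodularity give
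$$f(O'_t)\le f(S_t)+\sum_{i\in O'_t\setminus S_t}f(i\mid R^i_t).$$
Integrating and using (4) and (5), we get
$$\mathbb E\int f(O'_t)\,dt\le\left(1+\frac h{p(m+1)}\right)\mathbb E\,G.\tag{6}$$

It remains to account for blocking. Imagine that a coin is tossed for every item. An item is blocked only if at least $m$ of the at most $n$ live items had a successful toss. This has probability at most $\binom nmp^m\le(e/6)^m\le1/(m+1)$.

Write $f(O_t)$ as the sum of the marginal values of its items, in a fixed order. By submodularity, $f(O'_t)$ is at least the sum of these values over $O'_t$. Hence $\mathbb E f(O'_t)\ge\frac m{m+1}f(O_t)$. With (6), the ratio is at most
$$1+\frac1m+\frac h{pm}\le1+\frac{7hn}{m^2}.$$
∎

Taking $m=\lceil\sqrt{7hn/\epsilon}\,\rceil$, or storing everything if this exceeds $n$, gives ratio $1+\epsilon$ with $O(\sqrt{hn/\epsilon})$ slots.

### 4.2 Aggregate max with individual expiration times

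Both the logarithm in Theorem 4 and the square root in Theorem 5 are needed already for the maximum.

**Theorem 6.** *Consider aggregate max with values in $[1,M]$, lifetimes in $[1,T]$ and at most $n$ live items. Let $1\le h\le n$ and $Q=\min\{\sqrt{hn},\log 2M,\log 2T\}$. The best competitive ratio of a randomized algorithm with $k$ slots against $h$ slots is $\Theta(1+Q/k)$.*

*Proof.* For the upper bound, we have three algorithms of ratio at most $8$.

- Theorem 5 with $m=\lceil\sqrt{hn}\,\rceil$ uses $O(\sqrt{hn})$ slots.
- Theorem 4 with $s=\alpha=\epsilon=1$ uses $O(\log 2T)$ slots.
- The bucket method of [4] uses $O(\log 2M)$ slots: for each range of values $[2^j,2^{j+1})$, keep the item that expires last.

So some number $k'=O(Q)$ of slots suffices. If $k<k'$, simulate this algorithm, leaving each item in one slot, and actually store only the items in $k$ slots chosen uniformly in advance. The best simulated item is stored with probability $k/k'$, so the ratio is at most $8k'/k$.

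For the lower bound we may assume $Q\ge32$, since the ratio is always at least $1$. Let $L=\lfloor Q/32\rfloor$, and let $u$ be the smallest power of two with $u\ge\max\{1,L/h\}$.

The stream has many rounds. Round $r=0,1,\dots$ has an independent *height* $J_r\le L+3$, with $\Pr[J_r\ge j]=2^{-j}$ for $0\le j\le L+3$. It lasts for time $4^{J_r}$. For every integer $b\ge0$,
$$\mathbb E\min\{4^{J_r},4^b\}\le1+\sum_{i=1}^b(4^i-4^{i-1})2^{-i}\le\tfrac32\,2^b.\tag{7}$$

For $0\le j<L$, an item of *level* $j$ has value $2^{-j}$ and lifetime $4^{j+4}$. Let $p_j=\max\{1,2^j/u\}$. At the start of each round whose index is a multiple of $p_j$, an item of level $j$ arrives, unless $32u$ items of that level are already live. There are no other arrivals.

At most $32uL\le\max\{32L,64L^2/h\}\le n$ items are live at once. After scaling, values lie in $[1,M]$ and lifetimes in $[1,T]$.

Consider a deterministic online algorithm. Its memory after the arrivals of round $r$ is independent of $J_r$. By (7), a stored item of level $j$ contributes at most $2^{-j}\cdot\frac32\,2^{j+4}=24$ to the expected gain of the round. So the algorithm gains at most $24k$ per round in expectation, and a bounded amount after the last round.

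We now describe an offline algorithm. A round $r$ of height $j<L$ *claims* the rounds $r',\dots,r$, where $r'=p_j\lfloor r/p_j\rfloor$. It is *good* if

(i) an item of level $j$ arrived in round $r'$,

(ii) rounds $r',\dots,r-1$ have total length at most $4^{j+3}$, and

(iii) fewer than $h$ later rounds claim $r$.

For each good round, the offline algorithm holds the item from (i) during the claimed rounds. By (ii), the item is live until round $r$ ends, so the gain in that round is at least $2^{-j}4^j=2^j$. Among the good rounds that claim a given round, the earliest is claimed by all the others. By (iii), $h$ slots suffice.

Condition on $J_r=j$. If (i) fails, then some live item of level $j$ arrived at least $32up_j\ge32\cdot2^j$ rounds before $r'$. None of the $32\cdot2^j$ rounds before $r'$ can then have height $j+4$ or more. This has probability at most $(1-2^{-j-4})^{32\cdot2^j}\le e^{-2}$.

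By (7) and Markov's inequality, applied to the lengths truncated at $4^{j+3}$, condition (ii) fails with probability at most $2^j\cdot\frac32\,2^{j+3}/4^{j+3}=3/16$.

The expected number of later rounds that claim $r$ is at most
$$\sum_{i<L}(p_i-1)2^{-i-1}\le\frac L{2u}\le\frac h2 .$$
So (iii) holds with probability at least $1/2$.

Conditions (i) and (ii) depend on earlier heights, and (iii) on later ones. Hence round $r$ is good with probability at least $\frac12(1-e^{-2}-\frac3{16})>\frac13$. The expected offline gain per round is at least $\sum_{j<L}2^{-j-1}2^j/3=L/6$. By Yao's principle, the ratio is at least $L/(144k)$. ∎

When $k<k'$, the algorithm above stores $k$ items but also remembers the values and expiration times of $O(Q)$ simulated ones. This is the exception mentioned in Section 2.

### 4.3 Ranks, minimum and diameter

Becchetti and Koutsoupias asked for guarantees on the ranks of the stored items. Inequality (2) gives one that does not involve values at all.

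**Proposition 1.** *Let the items be totally ordered, with lifetimes in $[1,T]$. There is a deterministic algorithm with $O(\frac{rh}\epsilon\log 2T)$ slots that has the following property against every adversary with $h$ slots. For all but an $\epsilon$ fraction of the time during which some item is live, its $j$-th best item is at least as good as the adversary's, for every $j\le\min\{r,|O_t|\}$.*

*Proof.* Let $A$ keep the $r$ best items, and use fixed sizes with $K=4rh/\epsilon$. The memory then contains the $r$ best items of $F_t$, so the conclusion holds whenever $O_t\subseteq F_t$. By (2) with $w_i=1$, this inclusion fails for at most a $\delta h\le\epsilon$ fraction of the time. ∎

This applies also to the minimum, whose aggregate ratio is unbounded [4]. There is no contradiction, since the exceptional times may carry almost all of the cost.

The diameter is not subadditive, since single points have diameter zero. On full windows, the triangle inequality is a sufficient substitute.

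**Proposition 2.** *Let one point of a metric space arrive at each time $1,\dots,N$, each with lifetime $n\ge2$, and let $f$ be the diameter. There is a deterministic algorithm with $O(h/\epsilon)$ slots that is $(2+\epsilon)$-competitive against $h$ slots.*

*Proof.* Let $A$ keep the first point and the point farthest from it, so that $s=\alpha=2$. Run partition-copy with fixed sizes, with $n$ as its unit of time, and with $\delta=\epsilon/(8h)$. Since lifetimes are equal, $d_i$ is nondecreasing in $i$. Let $z(i)=\min\{i+\lfloor n/2\rfloor,N\}$, and let $w_i$ be the distance between points $i$ and $z(i)$.

Suppose that $i$ is stale at time $t$. Then $z(i)$ has arrived, and it is fresh if it equals $i+\lfloor n/2\rfloor$. Otherwise $z(i)=N$, which is fresh unless $F_t$ is empty. So either all these points $z(i)$ lie in $F_t$, or $F_t$ is empty and they all coincide. In both cases the triangle inequality gives
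$$f(O_t)\le f(F_t)+\sum_{i\in O_t\setminus F_t}w_i .$$

If the adversary ever holds $i$ while it is stale, then it holds $i$ during $[i+n/2,i+3n/4)$. Both $i$ and $z(i)$ are fresh in this interval, so $f(F_t)\ge w_i$ there. The total contribution of $i$ to the last sum is at most $\delta nw_i$, which is at most $4\delta$ times the integral of $f(F_t)$ over this interval. Each time lies in at most $h$ such intervals. Hence $\mathrm{OPT}_h\le(1+4\delta h)\int f(F_t)\,dt$, and Lemma 1 applies. ∎

## 5 Conclusions and open problems

When gains are summed over time and the adversary has limited memory, monotone subadditive objectives keep their insertion-only ratios, up to a factor $1+\epsilon$, under expiration. The price is a factor in memory, and in the worst case it is $\Theta(\frac h\epsilon\log 2T)$.

Several questions remain. Theorem 3 is restricted to unweighted problems, and it would be interesting to know whether memory nearly linear in $h$ also suffices for weighted matching. Theorem 6 determines the ratio up to a constant factor, but not how fast it approaches $1$ when $k$ is much larger than $Q$. We also do not know whether its square-root bound can be attained for small $k$ with only $O(k)$ words of additional information. Finally, our objectives depend only on the stored items. Clustering costs depend on the discarded items too, and seem to need a different argument.

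## References

1. C.-M. Alexandru and C. Konrad. Interval selection in sliding windows. In *Proc. ESA*, 2024.
2. S. Assadi, M. Jiang, and M. Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.
3. Y. Azar and O. Gilon. Scheduling with deadlines and buffer management with processing requirements. *Algorithmica*, 78, 2017.
4. L. Becchetti and E. Koutsoupias. Competitive analysis of aggregate max in windowed streaming. In *Proc. ICALP*, 2009.
5. R. Ben Basat, G. Einziger, and R. Friedman. Give me some slack: Efficient network measurements. arXiv:1703.01166, 2017.
6. L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. The expiration streaming model: Diameter, k-center, counting, sampling, and friends. arXiv:2509.07587, 2025.
7. V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *Proc. FOCS*, pages 283–293, 2007.
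8. R. Canetti and S. Irani. Bounding the power of preemption in randomized scheduling. *SIAM Journal on Computing*, 27(4):993–1015, 1998.
9. V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and k-center in sliding windows. In *Proc. ICALP*, 2016.
10. M. S. Crouch, A. McGregor, and D. Stubbs. Dynamic graphs in the sliding-window model. In *Proc. ESA*, 2013.
11. M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.
12. Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz. Online set packing. *SIAM Journal on Computing*, 41(4), 2012.
13. Y. Emek, M. M. Halldórsson, and A. Rosén. Space-constrained interval selection. *ACM Transactions on Algorithms*, 12(4), 2016.
14. A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Submodular optimization over sliding windows. In *Proc. WWW*, 2017.
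15. Y. Giannakopoulos and E. Koutsoupias. Competitive analysis of maintaining frequent items of a stream. *Theoretical Computer Science*, 562, 2015.
16. E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In *Proc. ICML*, 2019.
17. R. Krauthgamer and D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. *Algorithmica*, 84, 2022.
18. R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *Proc. SPAA*, 2013.
19. B. Peng and A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). arXiv:2211.05178, 2022.
20. N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. In *Proc. SenSys*, 2004.
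21. D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.
22. N. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 11(6):525–541, 1994.
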